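\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}
\DeclareMathOperator{\logit}{logit}
\newcommand{\Ab}{\bar{\bm A}}

\begin{document}
\begin{frontmatter}
\title{Greedy Load Management in Anycast-based CDNs\\ with Any Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an anycast Content Distribution Network (CDN), traffic admitted by one node may land on another and overload it. Sinha \emph{et al.} showed that their model of the greedy FastRoute heuristic never oscillates on two nodes. They also showed that, with equal capacities and both self-correlations above $1/2$, it avoids uncontrollable overload at all constant arrival rates. They asked for an extension to more nodes. We give one for every number $N$ of nodes. It uses a load factor $\rho$, computed by $N$ linear programs from the correlations, the capacities and an upper bound on the arrival rates. If all self-correlations exceed $1/2$, the heuristic converges under constant arrivals. Under the same hypothesis, it controls all constant arrivals below the bound, robustly to small changes of capacity, if and only if $\rho<1$. The constant $1/2$ cannot be lowered in the first statement for $N\geq3$, or in the second for $N\geq5$. For time-varying arrivals we find the exact, more restrictive, condition for every correlation matrix with positive diagonal. Finally, for all such matrices, a clipped variant of the heuristic keeps every backlog bounded whenever $\rho<1$, even with time-varying arrivals and bounded feedback delays. No greedy policy can do so when $\rho>1$.
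\end{abstract}
\end{frontmatter}

\section{Introduction}
Large web services shorten their response times by serving users from nearby proxies. With anycast the proxies share one address, and Internet routing decides which of them receives a request. The FastRoute architecture \cite{fastroute} recovers some control by pairing each proxy with a DNS server, which diverts users to a data-center when that proxy is overloaded. However, the users answered by a DNS server need not be those who reach its proxy. A node may divert all of its own users and still be overloaded by those of its neighbours.

Sinha, Mani, Liu, Flavel and Maltz \cite{sinha} call this \emph{locally uncontrollable overload} and study it in a differential-equation model. For $N$ nodes they exclude it in steady state when each proxy can absorb the entire unthrottled spill of the other nodes. For two nodes they prove much more \cite[Theorem 4.3]{sinha}. There are no periodic orbits, and if each node keeps more than half of the traffic it admits, then no constant arrival rate causes uncontrollable overload (the proof takes equal capacities). Their conclusion asks for an extension of this theorem to larger networks.

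The closest mathematical work concerns Lotka--Volterra equations. Goh \cite{goh} and Takeuchi and Adachi \cite{ta} prove global convergence for diagonally stable matrices, and we adapt their Lyapunov function. Gopalsamy \cite{gop} and Ahmad and Lazer \cite{al} give a sufficient condition for coexistence, whose counterpart here is \eqref{gop}. Mierczy\'nski and Schreiber \cite{ms} show that all subsystems of a dissipative Lotka--Volterra system are robustly permanent exactly when every absent species can invade every equilibrium. See \cite{hs} for later invasion criteria. Our condition $\rho<1$ is an analogue of the condition in \cite{ms}. Their theorem does not carry over, because a redirection probability also saturates at $1$, and Theorem \ref{sharp} shows that its direct analogue is false. When arrivals are unbounded, our linear programs are closely related to the $n$-step vectors and hidden Minkowski matrices of \cite{pc,ml}. Clipping an integrator is a standard remedy for windup. Agner \emph{et al.} \cite{agner} analyze decentralized anti-windup for M-matrix couplings and constant disturbances, whereas our coupling is a general nonnegative matrix.

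The paper makes the following contributions.
\begin{itemize}
\item In Section \ref{lp} we define the load factor $\rho$ and show that every greedy policy can be driven into uncontrollable overload when $\rho>1$.
\item In Section \ref{greedy} we extend the two-node theorem to every $N$. For constant arrivals and self-correlations above $1/2$, we prove convergence and show that $\rho<1$ is necessary and sufficient for robust control. We show that $1/2$ is the best constant valid for all $N$. For time-varying arrivals we find the exact condition without this hypothesis.
\item In Section \ref{clipped} we modify the control law locally. The modified law is stable throughout $\rho<1$ for arbitrary positive self-correlations, with time-varying arrivals and bounded delays. We bound its waiting times explicitly.
\item In Section \ref{numerics} we evaluate the conditions on three networks of sixty nodes.
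\end{itemize}

\section{System Model}
\textbf{Nodes and loads:} We use the model of \cite{sinha}. There are $N\geq2$ nodes, and proxy $i$ has capacity $T_i>0$. Node $j$ receives DNS requests at rate $A_j$ and admits a fraction $x_j\in[0,1]$ of them. A fraction $C_{ji}$ of the admitted rate $y_j=A_jx_j$ lands on proxy $i$. Throughout, the \emph{correlation matrix} $\bm C$ is row-stochastic and its \emph{self-correlations} $C_{ii}$ are positive. The load and the utilization of proxy $i$ are
\[
S_i(\bm y)=\sum_jC_{ji}y_j,\qquad s_i(\bm y)=S_i(\bm y)/T_i .
\]
In examples we sometimes give a nonnegative matrix $\bm B$ with positive diagonal and put $\bm S=\bm B\bm x$. This means $A_j=\sum_iB_{ij}$ and $C_{ji}=B_{ij}/A_j$.

\textbf{Arrivals:} An \emph{envelope} is a vector $\Ab\in(0,\infty)^N$. \emph{Constant arrivals} satisfy $0<A_j\leq\bar A_j$. \emph{Varying arrivals} are arbitrary measurable functions with $0\leq A_j(t)\leq\bar A_j$.

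\textbf{Control laws:} We call a policy \emph{greedy} if $x_i(t)\to1$ whenever $\limsup S_i(t)<T_i$, and $x_i(t)\to0$ whenever $\liminf S_i(t)>T_i$. The model of FastRoute in \cite{sinha} is
\begin{equation}\label{ode}
\dot x_i=-\beta x_i(1-x_i)(S_i-T_i),\qquad \bm x(0)\in(0,1)^N,
\end{equation}
where $\beta>0$. We call it the \emph{logistic law}. With $\logit x=\log\frac{x}{1-x}$, it reads
\begin{equation}\label{logit}
\logit x_i(t)=\logit x_i(0)-\beta\int_0^t(S_i(u)-T_i)\,du ,
\end{equation}
so it is greedy.

\textbf{Controllability:} Node $i$ suffers \emph{locally uncontrollable overload} if $x_i(t)\to0$ and $\liminf S_i(t)>T_i$. A trajectory is \emph{controlled} if $\inf_tx_i(t)>0$ for every $i$. This excludes such overload without presupposing a steady state. Under \eqref{ode} it says that each cumulative overload $\int_0^t(S_i-T_i)$ is bounded above.

A policy \emph{robustly controls} $\Ab$ for a class of arrivals if, for all capacity vectors in some neighbourhood of $\bm T$, every trajectory with such arrivals is controlled. The neighbourhood serves only to settle the cases of equality in our criteria.

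\section{A Linear Programming Framework}\label{lp}
\subsection{Motivation: A Three-node Example}
Let $T_i=1$ for all $i$, $C_{11}=1$, $C_{22}=C_{33}=0.6$, $C_{21}=C_{31}=0.4$ and $A_2=A_3=1.5$. Proxies $2$ and $3$ never carry more than $0.9$, so these nodes come to admit everything. Their spill onto proxy $1$ tends to $1.2$. Thus self-correlations above $1/2$ do not suffice for three nodes. We must measure how much the other nodes can send to a proxy before they become overloaded themselves.

\subsection{Mathematical Formulation}
\begin{framed}
\noindent The \emph{load factor} is $\rho(\Ab)=\max_i\rho_i(\Ab)$, where
\begin{equation}\label{rho}
\rho_i(\Ab)=\max\{s_i(\bm y):\ \bm0\leq\bm y\leq\Ab,\ y_i=0,\ s_j(\bm y)\leq1\ \ \forall j\neq i\}.
\end{equation}
\end{framed}
\paragraph*{Discussion} The constraints force $y_j\leq T_j/C_{jj}$. Hence $\rho(\Ab)$ is nondecreasing in $\Ab$ and equals a finite value $\rho^\infty$ for all large envelopes. We also need two relaxations of \eqref{rho}:
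\begin{align*}
\pi_i&=\max\{s_i(\bm y):\ \bm0\leq\bm y\leq\Ab,\ y_i=0\}=\frac1{T_i}\sum_{j\neq i}C_{ji}\bar A_j,\\
\sigma_i&=\max\{s_i(\bm y):\ \bm0\leq\bm y\leq\Ab,\ s_j(\bm y)\leq1\ \ \forall j\neq i\}.
\end{align*}
Clearly $\rho_i\leq\min(\pi_i,\sigma_i)$. The $N$-node stability polytope of \cite{sinha} is $\{\max_i\pi_i\leq1\}$.

\begin{framed}
\begin{lemma}\label{dual}
1) For each $i$ there are $\lambda_{ij}\geq0$, $j\neq i$, with $\sum_{j\neq i}\lambda_{ij}\leq\rho_i$ and
\begin{equation}\label{cert}
s_i(\bm y)-\sum_{j\neq i}\lambda_{ij}\big(s_j(\bm y)-1\big)\leq\rho_i+\frac{C_{ii}y_i}{T_i}\qquad(\bm0\leq\bm y\leq\Ab).
\end{equation}
2) Let $\rho(\Ab)<1$ and $\bm0\leq\bm y\leq\Ab$. If $s_j(\bm y)\leq1$ whenever $y_j>0$, then $s_i(\bm y)<1$ whenever $y_i=0$.\\
3) Each of the inequalities $\rho_i<1$, $\pi_i<1$ and $\sigma_i<1$ is preserved by small changes of $\bm T$.
\end{lemma}
\end{framed}
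\begin{proof} See Appendix \ref{pf_dual}. \end{proof}

\subsection{A Limit on All Greedy Policies}
\begin{framed}
\begin{theorem}\label{converse}
If $\rho_i(\Ab)>1$, there are constant arrivals below $\Ab$ for which node $i$ suffers locally uncontrollable overload under every greedy policy, from every initial state. If $\rho(\Ab)\geq1$, no greedy policy robustly controls $\Ab$, even for constant arrivals.
\end{theorem}
\end{framed}
\begin{proof} See Appendix \ref{pf_converse}. \end{proof}

\section{The Greedy Heuristic on $N$ Nodes}\label{greedy}
\subsection{Characterization of the Stability Region}
We call $\bm C$ \emph{diagonally stable} if there are weights $p_i>0$ with $\sum_ip_iz_i(\bm C^T\bm z)_i>0$ for all $\bm z\neq\bm0$. The next theorem is the extension asked for in \cite{sinha}.

\begin{framed}
\begin{theorem}\label{main}
Suppose that $C_{ii}>1/2$ for all $i$, or more generally that $\bm C$ is diagonally stable, or that $N=2$. Consider the logistic law with constant arrivals and arbitrary capacities.\\
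1) Every trajectory converges.\\
2) The law robustly controls $\Ab$ if and only if $\rho(\Ab)<1$.\\
3) It robustly controls every envelope, however large, if and only if $\rho^\infty<1$.
\end{theorem}
\end{framed}
\begin{proof} See Appendix \ref{pf_main}. \end{proof}

For two nodes,
\[
\rho(\Ab)=\max_{j=1,2}\ \frac{1-C_{jj}}{T_{3-j}}\min\Big\{\bar A_j,\frac{T_j}{C_{jj}}\Big\}.
\]
With $T_1=T_2$ we recover all three parts of \cite[Theorem 4.3]{sinha}. For general $N$, we can say exactly what the self-correlations alone guarantee.

\begin{framed}
\begin{corollary}\label{self}
Fix $\bm T$ and $c_1,\dots,c_N\in(0,1]$. The logistic law robustly controls every envelope for constant arrivals, for every $\bm C$ with diagonal $(c_j)$, if and only if
\begin{equation}\label{selfcond}
\sum_{j\neq i}\frac{1-c_j}{c_j}\,T_j<T_i\qquad\text{for all }i.
\end{equation}
For equal capacities and a common self-correlation $c$, this reads $c>1-1/N$.
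\end{corollary}
\end{framed}
\begin{proof} See Appendix \ref{pf_main}. \end{proof}

\subsection{Sharpness of the Hypothesis}
\begin{framed}
\begin{theorem}\label{sharp}
Consider the logistic law with constant arrivals, and let $c<1/2$.\\
1) For each $N\geq3$, some system with all $C_{ii}\geq c$ has a nonconstant periodic orbit.\\
2) For each $N\geq5$, some system with all $C_{ii}\geq c$ and $\rho(\bm A)<1$ is uncontrolled from a set of initial states of positive measure.\\
3) Some six-node system with equal capacities and $\rho^\infty<1$ has an uncontrolled trajectory.
\end{theorem}
\end{framed}
\begin{proof} See Appendix \ref{pf_sharp}. \end{proof}

\paragraph*{Discussion} When $\rho<1$, every convergent trajectory is controlled, whatever $\bm C$ is (Appendix \ref{pf_main}). Parts 2 and 3 therefore describe failures that an analysis of steady states cannot detect. Their cause is visible in \eqref{logit}. A node that has long been underloaded accumulates credit without limit, and later ignores an overload for a comparably long time.

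\subsection{Time-varying Arrivals}
A quiet period followed by a flash crowd exploits this credit directly. Here the exact condition needs no further hypothesis on $\bm C$.

\begin{framed}
\begin{theorem}\label{varying}
The logistic law robustly controls $\Ab$ for varying arrivals if and only if $\min(\pi_i,\sigma_i)<1$ for every $i$.
\end{theorem}
\end{framed}
\begin{proof} See Appendix \ref{pf_varying}. \end{proof}

For example, take two nodes with equal capacities and self-correlations in $(1/2,1)$. For large envelopes both $\pi_i$ and $\sigma_i$ exceed $1$. So the two-node guarantee does not extend to varying arrivals.

\section{A Clipped Greedy Law}\label{clipped}
\subsection{The Control Law}
We remove the credit by moving the upper zero of the damping factor beyond $1$. Fix $\theta\in[0,1)$, which may be arbitrarily close to $1$. Let
\begin{equation}\label{clipode}
\dot x_i=-\beta x_i(1-\theta x_i)(S_i-T_i),
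\end{equation}
except that $x_i$ is not allowed to rise above $1$. To define this precisely and include delays, consider the backlog of proxy $i$, started from $Q_i(0)\geq0$:
\begin{equation}\label{queue}
Q_i(t)=\max\Big\{Q_i(0)+\int_0^t(S_i-T_i),\ \max_{0\leq u\leq t}\int_u^t(S_i-T_i)\Big\}.
\end{equation}
Put $Q_i(t)=Q_i(0)$ for $t<0$. Given measurable delays $d_i(t)\in[0,D]$, the \emph{clipped law} is
\begin{equation}\label{clip}
x_i(t)=\phi\big(Q_i(t-d_i(t))\big),\qquad\phi(q)=\frac1{\theta+(1-\theta)e^{\beta q}}.
\end{equation}
Since $\phi(0)=1$ and $\phi'=-\beta\phi(1-\theta\phi)$, the case $D=0$ is \eqref{clipode}. Both $\phi$ and the reflection map in \eqref{queue} are Lipschitz, so Picard iteration gives a unique global solution. The law is greedy. A node needs only its own backlog to run it, and no knowledge of $\bm C$.

\subsection{Stability and Waiting Times}
Let $w_i=Q_i/T_i$ be the waiting time at proxy $i$, and let $\bar s=\max_is_i(\Ab)$.

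\begin{framed}
\begin{theorem}\label{clipthm}
For every $N$, $\bm C$ and $D<\infty$, the clipped law robustly controls $\Ab$ for varying arrivals if and only if $\rho=\rho(\Ab)<1$. In that case, for all $t\geq0$,
\begin{equation}\label{bound}
\max_iw_i(t)\leq\frac1{1-\rho}\max\Big\{L,\ \max_iw_i(0)-\frac{1-\rho}2\,t\Big\},
\end{equation}
where
\[
L=D\bar s+\frac1{\beta\min_iT_i}\log^+\frac{2\bar s}{(1-\theta)(1-\rho)} .
\]
\end{theorem}
\end{framed}
\begin{proof} See Appendix \ref{pf_clip}. \end{proof}

\paragraph*{Discussion} By Theorem \ref{converse}, no greedy policy has a larger stability region, even for constant arrivals. The bound depends on the network only through $\rho$, $\bar s$ and the smallest capacity. If $D=0$ and $\rho^\infty<1$, it grows logarithmically with the size of a flash crowd. Appendix \ref{pf_tight} shows that the coefficient of this logarithm is the best possible one that is independent of $N$.

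\section{Numerical Evaluations}\label{numerics}
We take $N=60$ and $T_i=T=0.7$, as in \cite{sinha}, with $\bar A_i=a$. The matrices are synthetic and all values come from closed forms.

With \emph{uniform spill}, $C_{ii}=c$ and $C_{ij}=b=(1-c)/(N-1)$ for $j\neq i$. This matrix is positive definite, hence diagonally stable, when $c>1/N$. Summing the capacity constraints of \eqref{rho} gives $(1-b)\sum_jy_j\leq(N-1)T$, with equality when $y_j=T/(1-b)$ for $j\neq i$. So $\rho^\infty=(1-c)/(1-b)$, which is below $1$ for every $c>1/N$. Also $\pi_i=(1-c)a/T$, and $\sigma_i\geq1$ once $a\geq T$.

With a \emph{hub}, $C_{11}=1$, while $C_{jj}=c$ and $C_{j1}=1-c$ for $j>1$. Then $\rho=(N-1)(1-c)\min\{a/T,1/c\}$. The table lists the robustly controlled envelopes, with rounded endpoints.

\begin{center}\small
\begin{tabular}{lcccc}
\hline
Network & $\rho^\infty$ & Logistic, & Logistic, & Clipped,\\
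 & & constant & varying & varying\\
\hline
Uniform, $c=0.6$ & $0.403$ & all $a$ & $a<1.75$ & all $a$\\
Uniform, $c=0.1$ & $0.914$ & all $a$ & $a<0.778$ & all $a$\\
Hub, $c=0.9$ & $6.556$ & $a<0.119$ & $a<0.119$ & $a<0.119$\\
\hline
\end{tabular}
\end{center}

In each row, the polytope of \cite{sinha} ends at the value shown for the logistic law with varying arrivals. The last two rows show that the destination of the spill can matter more than its size.

\section{Conclusion}
The load factor gives the exact robust stability region of the logistic law for constant arrivals and diagonally stable correlations. It does the same for the clipped law with arbitrary correlations, varying arrivals and bounded delays. One case remains open: the logistic law with constant arrivals, $N\geq3$ and a matrix that is not diagonally stable. There Theorem \ref{varying} gives a sufficient condition, while $\rho<1$ is necessary but not sufficient in general. It would also be useful to compute $\rho$ from measured correlations.

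\section{Appendix}
\subsection{Proof of Lemma \ref{dual}}\label{pf_dual}
\textbf{Part 1.} The program \eqref{rho} is feasible and bounded. Linear programming duality, applied to the constraints $s_j\leq1$, gives $\lambda_{ij}\geq0$ such that the left side of \eqref{cert} is at most $\rho_i$ on $\{\bm0\leq\bm y\leq\Ab,\ y_i=0\}$. At $\bm y=\bm0$ this says $\sum_j\lambda_{ij}\leq\rho_i$. Raising $y_i$ from zero increases the left side by at most $C_{ii}y_i/T_i$.

\textbf{Part 2.} Among the nodes with $y_i=0$, choose one with the largest $s_i(\bm y)$. If $s_i(\bm y)\geq1$, it is the largest utilization of all nodes. Then $\bm y/s_i(\bm y)$ is feasible in \eqref{rho} with value $1$, contradicting $\rho<1$.

\textbf{Part 3.} Let $\kappa>1$ and $\bm T/\kappa\leq\bm T'\leq\kappa\bm T$. In each of the three programs, if $\bm y$ is feasible for $\bm T'$, then $\bm y/\kappa$ is feasible for $\bm T$. So the value for $\bm T'$ is at most $\kappa^2$ times the value for $\bm T$. \hfill$\blacksquare$

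\subsection{Proof of Theorem \ref{converse}}\label{pf_converse}
Let $\bm y$ attain $\rho_i>1$, and put $\bm A=(1-\epsilon)\bm y+\epsilon^2\bm1$. For small $\epsilon>0$ we have $\bm0<\bm A\leq\Ab$, and
\[
S_j(\bm A)\leq(1-\epsilon)T_j+N\epsilon^2<T_j\quad(j\neq i),\qquad\sum_{j\neq i}C_{ji}A_j>T_i.
\]
The load of each proxy $j\neq i$ is always at most $S_j(\bm A)$, so $x_j\to1$. Hence $\liminf S_i>T_i$ and $x_i\to0$.

The feasible set of \eqref{rho} does not involve $T_i$. So if $\rho_i=1$, any decrease of $T_i$ makes $\rho_i>1$. This proves the second statement. \hfill$\blacksquare$

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{self}}\label{pf_main}
\textbf{Diagonal stability.} Define $\bm M$ by $M_{ii}=C_{ii}$ and $M_{ij}=-C_{ji}$ for $j\neq i$. We use the following fact about matrices with nonpositive off-diagonal entries \cite[Chapter 6, Theorem 2.3]{bp}. If $\bm M\bm v>\bm0$ or $\bm M^T\bm v>\bm0$ for some $\bm v>\bm0$, then $\bm P\bm M+\bm M^T\bm P$ is positive definite for some positive diagonal $\bm P$. In that case
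\[
\bm z^T\bm P\bm C^T\bm z\geq|\bm z|^T\bm P\bm M|\bm z|>0\qquad(\bm z\neq\bm0),
\]
so $\bm C$ is diagonally stable. Since $(\bm M^T\bm1)_j=2C_{jj}-1$, this applies when all $C_{jj}>1/2$.

\textbf{Part 1 [convergence].} The off-diagonal partial derivatives of \eqref{ode} are nonpositive. Every bounded trajectory of a planar system with this property converges \cite[Section 3.4]{book}, which settles $N=2$.

Now let $\bm C$ be diagonally stable with weights $p_i$. Compose the map $\bm y\mapsto\bm y+\bm T-\bm S(\bm y)$ with the projection onto the box $[\bm0,\bm A]$. By Brouwer's theorem the result has a fixed point $\bm y^*$, which satisfies
\begin{equation}\label{vi}
(y_i-y_i^*)\big(S_i(\bm y^*)-T_i\big)\geq0\qquad(0\leq y_i\leq A_i).
\end{equation}
Put $x_i^*=y_i^*/A_i$ and
\[
V(\bm x)=-\sum_ip_iA_i\big[x_i^*\log x_i+(1-x_i^*)\log(1-x_i)\big]\geq0 .
\]
By \eqref{ode} and \eqref{vi}, for some $\mu>0$,
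\begin{align*}
\dot V&=-\beta\sum_ip_i(y_i-y_i^*)\big(S_i(\bm y)-T_i\big)\\
&\leq-\beta\sum_ip_i(y_i-y_i^*)\big(\bm C^T(\bm y-\bm y^*)\big)_i\leq-\mu\|\bm y-\bm y^*\|^2 .
\end{align*}
Thus $\|\bm y(t)-\bm y^*\|^2$ is integrable on $[0,\infty)$. It is also Lipschitz, so it tends to zero.

\textbf{Parts 2 and 3 [controllability].} Let $\rho(\Ab)<1$, and let a trajectory converge to $\bm x^*$, with admitted rates $\bm y^*$. By \eqref{logit}, $x_j^*>0$ implies $s_j(\bm y^*)\leq1$, and $x_i^*=0$ implies $s_i(\bm y^*)\geq1$. Lemma \ref{dual}(2) therefore excludes $x_i^*=0$, and the trajectory is controlled. This step uses no hypothesis on $\bm C$. Robustness follows from Lemma \ref{dual}(3), and necessity from Theorem \ref{converse}. Part 3 follows because $\rho^\infty=\max_{\Ab}\rho(\Ab)$.

\textbf{The corollary.} Since $C_{ji}\leq1-c_j$ for $i\neq j$, condition \eqref{selfcond} implies
\begin{equation}\label{gop}
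\sum_{j\neq i}C_{ji}\,T_j/C_{jj}<T_i\qquad\text{for all }i.
\end{equation}
This says $\bm M\bm v>\bm0$ for $v_j=T_j/C_{jj}$, so $\bm C$ is diagonally stable. Feasible points of \eqref{rho} satisfy $\bm y\leq\bm v$, so \eqref{gop} also gives $\rho^\infty<1$. Theorem \ref{main} now applies.

Conversely, let \eqref{selfcond} fail at $i$. Take $C_{ji}=1-c_j$ for every $j\neq i$, and complete row $i$ arbitrarily. The point with $y_i=0$ and $y_j=T_j/c_j$ for $j\neq i$ shows that $\rho^\infty\geq1$. Theorem \ref{converse} applies. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{sharp}}\label{pf_sharp}
We may add isolated nodes, so it suffices to treat the smallest $N$ in each part. (In part 1, give them $T_i=1$, $A_i=2$ and $x_i=1/2$.) The value of $\beta$ only fixes the time scale.

\medskip\noindent\textbf{Part 1 [a periodic orbit].} We may assume $1/3<c<1/2$. Take $\bm T=\bm1$ and the doubly stochastic matrix
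\[
\bm C=\begin{pmatrix}c&1-c-\eta&\eta\\1-c&c&0\\0&\eta&1-\eta\end{pmatrix}.
\]
Its leading $2\times2$ minor is $m=(1-c)\eta-(1-2c)$, and its determinant is $\Delta=(1-\eta)m+(1-c)\eta^2$. Choose $\eta$ slightly below $(1-2c)/(1-c)$, which lies in $(0,1/2)$. Then $m<0<\Delta$, all entries are nonnegative, and $C_{33}>c$.

If all $A_i>1$, then $\bm y=\bm1$ is an interior equilibrium. In the variables $\bm y$ its Jacobian is $-\beta\,\mathrm{diag}(1-1/A_i)\,\bm C^T$. Choose $\bm A$ so that $(1-1/A_i)_i=\kappa(1,1,d)$. A small fixed $\kappa>0$ permits this for all $d>0$ in any given bounded interval. The Jacobian divided by $\beta\kappa$ has characteristic polynomial $\zeta^3+a_1\zeta^2+a_2\zeta+a_3$, where
\[
a_1=2c+d(1-\eta),\qquad a_2=m+2cd(1-\eta),\qquad a_3=d\Delta .
\]
The quadratic $h(d)=a_1a_2-a_3$ has a positive leading coefficient, and $h(0)=2cm<0$. So it has a simple positive root $d_0$. At $d_0$ we have $a_2=a_3/a_1>0$, and the eigenvalues are $-a_1$ and $\pm\mathrm i\sqrt{a_2}$. In terms of the eigenvalues, $h=-\prod_{k<l}(\zeta_k+\zeta_l)$. Hence the complex pair crosses the imaginary axis with nonzero speed. Under these conditions, Hopf's theorem \cite{hopf} gives a nonconstant periodic orbit near the equilibrium for some $d$ at or near $d_0$.

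\medskip\noindent\textbf{Part 2 [recurring overload].} We build a ring whose trajectories approach the boundary, in the spirit of \cite{may}, and let a fifth node share the load of one ring node. Let $\beta=1$ and $0<\gamma\leq1/10$. For $i=1,\dots,4$, with indices modulo $4$, put
\[
S_i=x_i+\gamma x_{i+1}+(1+\gamma)x_{i+2},\qquad T_i=\tfrac32+2\gamma .
\]
For the fifth node put $S_5=\gamma S_1+x_5$ and $T_5=\gamma T_1+\gamma^3/4$. All self-correlations are at least $1/(2+4\gamma)$, which exceeds $c$ for small $\gamma$. For $i\leq4$ we have $\rho_i\leq(1+2\gamma)/T_i<1$. Also $\rho_5\leq\gamma T_1/T_5<1$.

The ring is autonomous. With $z_i=1-x_i$ it obeys $\dot z_i=z_i(1-z_i)f_i$, where
\[
f_i=S_i-T_i=\tfrac12-z_i-\gamma z_{i+1}-(1+\gamma)z_{i+2}.
\]
Let
\[
K=\{\bm z\in[0,\tfrac12]^4:\ z_1+z_3\geq\tfrac14,\ z_2+z_4\geq\tfrac14\}.
\]
We have $f_i\leq\frac12-z_i$. At points of $K$ with $z_i+z_{i+2}=\frac14$, both $f_i$ and $f_{i+2}$ are at least $(1-3\gamma)/4>0$. So $K$ is forward invariant, and so is its compact subset $K_0=K\cap\{z_1z_2z_3z_4=0\}$.

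Let $\nu$ be an ergodic invariant probability measure on $K_0$. It is carried by one face $\{z_i>0\Leftrightarrow i\in I\}$, where $I$ is a triple or an adjacent pair. For $i\in I$ the derivative of $\logit z_i$ is $f_i$. The recurrence and ergodic theorems then give $\int f_i\,d\nu=0$, as in \cite[Lemma 1]{hs}. When $z_4=0$,
\[
(1+\gamma)(f_1-\gamma f_2)-f_3=-\gamma^2/2-(2\gamma-\gamma^3)z_3<0 .
\]
This excludes $I=\{1,2,3\}$, and by rotation it excludes every triple. So $I=\{i,i+1\}$ for some $i$. On this face $f_{i+1}=\frac12-z_{i+1}$ and $f_i=\frac12-z_i-\gamma z_{i+1}$. Every orbit there tends to the equilibrium $E_i$ with $z_{i+1}=\frac12$ and $z_i=(1-\gamma)/2$. Thus $\nu$ is the point mass at $E_i$, where
\[
f_i=f_{i+1}=0,\qquad f_{i+2}=\gamma^2/2,\qquad f_{i+3}=-\gamma+\gamma^2/2 .
\]
Put $F=f_1+\dots+f_4$. By ergodic decomposition, $F$ has mean $-\gamma(1-\gamma)<0$ under every invariant probability measure on $K_0$.

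We now use the average Lyapunov function method (see \cite{book}). There is $\tau>0$ with $\int_0^\tau F(\bm z(t))\,dt<-1$ for all $\bm z(0)\in K_0$. Otherwise a weak limit of occupation measures, taken as $\tau\to\infty$, would be invariant and give $F$ a nonnegative mean. Let $\Sigma=\sum_{i\leq4}\logit z_i$, so that $\dot\Sigma=F$. By continuity and compactness, the same integral inequality holds for all starting points in
\[
U=\{\bm z\in K\setminus K_0:\ \Sigma(\bm z)<-H\}
\]
when $H$ is large. A trajectory from $U$ is therefore in $U$ at each multiple of $\tau$, and $\Sigma\to-\infty$ along it. Its $\omega$-limit set lies in $K_0$ and carries an ergodic measure, so it contains some $E_i$. The set $U$ has positive volume and is invariant under rotation of the indices. Hence $E_3$ is an $\omega$-limit point for a set of initial states of positive volume.

Since $E_3$ is an equilibrium, such a trajectory stays near it for arbitrarily long intervals. As $f_1(E_3)=\gamma^2/2$, on arbitrarily long intervals we have
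\[
S_5-T_5\geq\gamma f_1-\gamma^3/4\geq\gamma^3/8 .
\]
Moreover $T_5<\frac12$, so $x_5(t)\leq\max\{x_5(0),\frac12\}<1$ for all $t$. By \eqref{logit}, $\inf_tx_5(t)=0$ for every $x_5(0)$.

\medskip\noindent\textbf{Part 3 [failure with $\rho^\infty<1$].} The example is modelled on the hypercycle (see \cite{book}). Let $\epsilon=0.01$. With indices modulo $6$, put
\[
S_i=\sum_jx_j-x_{i-1}+\epsilon x_i,\qquad T_i=T=(5+\epsilon)/2 .
\]
Suppose that $\rho^\infty\geq1$. Scaling a maximizer gives $\bm x\in[0,\infty)^6$ and $i$ with $x_i=0$, $S_i=T$ and all $S_j\leq T$. Then $0\geq S_{i+1}-S_i=x_{i-1}+\epsilon x_{i+1}$, so $x_{i+1}=0$ and $S_{i+1}=T$. Continuing around the ring gives $\bm x=\bm0$, contradicting $S_i=T$. Hence $\rho^\infty<1$.

On the set $\{x_{i+3}=1-x_i\ \forall i\}$ we have $S_i-T=-(x_{i-1}-\frac12)+\epsilon(x_i-\frac12)$. This changes sign under $i\mapsto i+3$, so the set is invariant. With $\beta=4$ and $u_i=\frac12\logit x_i$, the dynamics on it are
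\[
\dot u_i=\tanh u_{i-1}-\epsilon\tanh u_i,\qquad u_{i+3}=-u_i .
\]
Start from $(u_1,u_2,u_3)=(a,b,0)$ with $a\geq10$ and $b\geq5$. Let $\tau$ be the first time at which $u_1=0$ or $u_2=3$.

Since $\tanh3>0.99$, up to time $\tau$ we have $\dot u_3\geq0.98$ and $-1.01\leq\dot u_1\leq0$. Before time $4$ we have $u_1>3$. After time $4$ we have $u_3>3$, and hence $\dot u_1\leq-0.99$. So $\tau$ is finite, and $u_1$ spends less than $4$ time units in $[0,3]$. Next, $\dot u_2\geq0.98$ while $u_1\geq3$, and $\dot u_2\geq-0.01$ afterwards. Thus $u_2\geq b-0.04>3$ throughout. It follows that $u_1(\tau)=0$ and $\tau\geq a/1.01$.

At time $\tau$ we therefore have $(u_2,u_3,u_4)=(a',b',0)$, with
\[
a'\geq b+0.97a-4\geq10,\qquad b'\geq0.97a\geq5,\qquad a'+b'\geq a+b+5 .
\]
The argument repeats with the indices shifted by one, so $\bm u$ is unbounded. Since $u_{i+3}=-u_i$, some $u_i$ is unbounded below, and $\inf_tx_i(t)=0$. \hfill$\blacksquare$

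\subsection{Proof of Theorem \ref{varying}}\label{pf_varying}
\textbf{Sufficiency.} Fix a trajectory and put $q_i(t)=\int_0^t(s_i-1)$. If $\pi_i<1$, then $s_i\leq\pi_i+C_{ii}\bar A_ix_i/T_i$. By \eqref{logit}, this is below $1$ whenever $q_i$ is large. So there is $H>0$ with $q_i(t)\leq H$ for all $t$ and all such $i$.

Every other node has $\sigma_i<1$. Duality for the program defining $\sigma_i$ gives $\lambda'_{ij}\geq0$ with $s_i-\sum_{j\neq i}\lambda'_{ij}(s_j-1)\leq\sigma_i$ on the whole box $[\bm0,\Ab]$. Evaluating at $\bm0$, and integrating along the trajectory, we get
\[
\sum_{j\neq i}\lambda'_{ij}\leq\sigma_i,\qquad q_i(t)\leq\sum_{j\neq i}\lambda'_{ij}q_j(t).
\]
If $\max_jq_j(t)>H$, the maximum is attained at a node $i$ of this second kind. Then $0<q_i(t)\leq\sigma_iq_i(t)$, which is impossible. So all $q_j\leq H$, and the trajectory is controlled. Lemma \ref{dual}(3) gives robustness.

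\textbf{Necessity.} Let $\pi_i,\sigma_i\geq1$. After an arbitrarily small decrease of $T_i$, both exceed $1$. Slightly shrinking a maximizer for $\sigma_i$ gives $\bm A'\in[\bm0,\Ab]$ with $s_i(\bm A')>1$ and $s_j(\bm A')<1$ for $j\neq i$.

From any interior state, apply the arrivals $\bm A'$ for a time $\tau$. For $j\neq i$, $\logit x_j$ grows at least linearly. Let $\xi=1/s_i(\bm A')<1$. Once all these $x_j$ exceed $\xi$, we have $\dot x_i<0$ whenever $x_i>\xi$. So $\logit x_i(\tau)$ is bounded above independently of $\tau$.

Next apply $\Ab$ for a time $\sqrt\tau$. The logits move at bounded speed. Hence, as $\tau\to\infty$, each $x_j$ with $j\neq i$ tends to $1$ uniformly over this period. For large $\tau$ we thus have $s_i\geq(1+\pi_i)/2>1$ throughout the period, and $x_i$ ends as small as we wish. Concatenating such pairs of periods gives arrivals with $\inf_tx_i(t)=0$. \hfill$\blacksquare$

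\subsection{Proof of Theorem \ref{clipthm}}\label{pf_clip}
Necessity is Theorem \ref{converse}. Let $\rho<1$. We use a piecewise linear Lyapunov function, a familiar device for queueing networks \cite{dm}, with the multipliers of Lemma \ref{dual}(1) as coefficients. Put
\[
W_i=w_i-\sum_{j\neq i}\lambda_{ij}w_j\leq w_i .
\]
By \eqref{queue}, each $w_j$ is Lipschitz. Almost everywhere it satisfies $s_j-1\leq\dot w_j\leq\bar s$, with $\dot w_j=s_j-1$ where $w_j>0$.

Suppose that $W_i(t)>L$. Then $w_i(t)>L\geq0$, so $w_i(t-d_i(t))>L-D\bar s$. Since $\phi(q)\leq e^{-\beta q}/(1-\theta)$, the choice of $L$ gives $x_i(t)\leq(1-\rho)/(2\bar s)$. Hence $C_{ii}y_i/T_i\leq\bar sx_i\leq(1-\rho)/2$. By \eqref{cert}, at almost every such time,
\[
\dot W_i\leq(s_i-1)-\sum_{j\neq i}\lambda_{ij}(s_j-1)\leq\rho-1+\frac{1-\rho}2=-\frac{1-\rho}2 .
\]
Therefore $W_i(t)\leq\max\{L,\ w_i(0)-(1-\rho)t/2\}$ for all $i$ and $t$.

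If $i$ maximizes $w_i(t)$, then $W_i(t)\geq(1-\rho)w_i(t)$, because $\sum_j\lambda_{ij}\leq\rho$. This proves \eqref{bound}. Bounded backlogs give $\inf_tx_i(t)>0$ by \eqref{clip}, and Lemma \ref{dual}(3) gives robustness. \hfill$\blacksquare$

\subsection{Tightness of the Waiting-time Bound}\label{pf_tight}
Fix $r\in(0,1)$ and $a\geq1$. Take $\bm T=\bm1$, $D=0$ and $\bm Q(0)=\bm0$. Let $\bm C$ and $\Ab$ be given by $B_{ij}=ar^{i-j}$ for $j\leq i$, and $B_{ij}=0$ otherwise. If $x_i=0$, then $S_i=rS_{i-1}$ for $i>1$, and $S_i=0$ for $i=1$. So $\rho\leq r$, and the point $\bm x=(1/a,0,\dots,0)$ shows that $\rho=r$.

For $j=N,N-1,\dots,1$, let only node $j$ receive requests during $[N-j,N-j+1)$, at rate $\bar A_j$. Let $Y_j$ be the integral of $ax_j$ from the start of this slot. Proxy $j$ has received no load earlier, so $Q_j\leq Y_j$ during the slot. As $\phi(q)\geq e^{-\beta q}$, we have $\dot Y_j\geq ae^{-\beta Y_j}$. Thus $Y_j\geq\beta^{-1}\log(1+\beta a)$ at the end of the slot. Proxy $N$ receives the volume $r^{N-j}Y_j$ from node $j$, so
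\[
w_N(N)\geq\frac{1-r^N}{1-r}\cdot\frac{\log(1+\beta a)}{\beta}-N .
\]
As $a\to\infty$, the bound \eqref{bound} is $(1+o(1))\log a/(\beta(1-r))$. The ratio of the lower bound to the upper bound tends to $1-r^N$, which is arbitrarily close to $1$ for large $N$. \hfill$\blacksquare$

\end{document}
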